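\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}

\title{A Storage--Download Bound for Byzantine Symmetric Private Information Retrieval and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the servers must store in symmetric private information retrieval (SPIR) when $B\ge1$ of the $N>4B$ servers are Byzantine and may pass their contents to the user. Nomeir, Aytekin and Ulukus showed that the asymptotic capacity is $1-\frac{4B}{N}$, using a scheme in which each server stores more symbols than all $K$ messages contain. We keep their model (one retrieval, one round, zero error, perfect privacy), allow any joint encoding of the messages, and count the masks as storage. Let $\alpha$ and $\beta$ be the average storage and download per server, in units of one message. We prove that
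\[
\frac{K-1}{\alpha-\beta}+\frac1\beta\le N-4B+1
\]
for all schemes when $K=2$, and for all linear schemes when $K\ge2$. For nonlinear schemes with $K\ge3$, we prove the bound with its right side multiplied by $1+O(\frac{\log K}{K})$. A linear scheme attains equality at each of the rates $\frac1N,\frac2N,\ldots,\frac{N-4B}{N}$. Consequently, the least storage of any scheme is $\frac{4}{N-4B+1}$ for $K=2$ and odd $N$, and is $\frac{K-1}{N-4B}+1-o(1)$ as $K\to\infty$ with $N,B$ fixed. At capacity, we find the least storage and the least randomness over all schemes, for every $K\ge2$. The storage of the known scheme can be reduced by exactly one message per server.
\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ servers while hiding which one it wants. Symmetric PIR (SPIR) \cite{gikm} also hides the other messages from the user, which requires the servers to hold random masks. With replicated messages, the capacity of SPIR is $1-\frac1N$ \cite{sj}. Byzantine servers were studied for PIR in \cite{bu} and for SPIR in \cite{ws1}, where the capacity with $T$ colluding and $B$ Byzantine servers was found to be $1-\frac{T+2B}{N}$. Nomeir, Aytekin and Ulukus \cite{nau} considered Byzantine servers that also attack symmetric privacy, by pooling their storage, masks and queries and sending functions of them to the user. They showed that the asymptotic capacity is then $1-\frac{4B}{N}$. For messages of $L=N-4B$ symbols, their scheme places $KL$ coded symbols and one mask symbol at each server, and builds the masks from $2B$ random symbols. Their converse concerns the download only. It leaves open how far the storage and the randomness can be reduced.

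Storage can be traded for download. With $X$-secure storage of $\frac1k$ of each message per server, the rate $1-\frac{k+X+T+2B-1}{N}$ is achievable \cite{jj}, which extends \cite{taj}. The converses for coded SPIR in \cite{ws2,holz} assume that each message is encoded separately with an MDS code. For colluding servers, they also assume linear answers and particular forms of shared randomness. The recent results on non-symmetric Byzantine PIR in \cite{sz} likewise fix the storage code. For unrestricted storage codes, bounds for non-symmetric PIR were given in \cite{tsc,tian,gzt}. They do not meet even for two servers and two messages \cite{gzt}. Lower bounds on storage and randomness are also known for the related threshold model of distributed oblivious transfer \cite{np,bdds}.

In this paper, we prove a storage--download bound for the model of \cite{nau} with a finite number of messages. The messages and masks may be encoded jointly, and everything a server holds is counted. The bound is attained at $N-4B$ rates, among all schemes for $K=2$ and among linear schemes for every $K$. For nonlinear schemes with $K\ge3$, it loses an explicit factor that tends to one as $K$ grows. At capacity there is no loss: we determine the optimal storage and randomness among all schemes for every $K\ge2$. The results also cover ordinary SPIR, for which we know of no earlier bound of this form.

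The main contribution is the converse. We reveal the storage in stages, starting with the information that the answers depend on most. Each stage optimizes a conditional entropy functional of the kind studied in \cite{ww}. Consecutive stages are compared through a conditionally independent copy, as in \cite{zy}. For linear schemes, the stages are an instance of the principal partition \cite{fuj}, or Harder--Narasimhan filtration \cite{hn}. The matching scheme combines known ideas. It is the polynomial product scheme of \cite{taj,jj}, with message differences stored and one message absorbed into the mask, as in \cite{np,bdds}.

\section{Problem Formulation}
The messages $W=(W_1,\ldots,W_K)$, $K\ge2$, are independent and uniform on $\FF^L$, where $\FF$ is a finite field. All random variables take finitely many values, and entropies are in $|\FF|$-ary units. The owner of the messages uses private randomness to encode $W$ into $S_1,\ldots,S_N$. Here, $S_n$ is \emph{everything} that server $n$ holds for one retrieval, including its mask.

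To retrieve $W_\theta$, the user draws queries $Q^{[\theta]}=(Q^{[\theta]}_n)_{n\in[N]}$ independently of $(W,S_{[N]})$. The honest answers are
\begin{align}
A_n^{[\theta]}=a_n(Q_n^{[\theta]},S_n),\qquad n\in[N],
\end{align}
for fixed functions $a_n$. We write $A^{[\theta]}$ for the vector of honest answers, and $A(q)$ for the honest answers to a fixed query vector $q$. We call $q$ a \emph{query for $\theta$} if $\Pr[Q^{[\theta]}=q]>0$.

An unknown set $\cB$ of at most $B$ servers may replace its answers by arbitrary functions of $S_\cB$, $Q_\cB^{[\theta]}$ and its own randomness. In particular, these servers may stay silent. Let $\tilde A^{[\theta]}$ be what the user receives. A \emph{scheme} satisfies three requirements.
\begin{itemize}
\item \emph{Correctness:} a fixed decoder recovers $W_\theta$ from $(\theta,Q^{[\theta]},\tilde A^{[\theta]})$ with probability one, under every attack.
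\item \emph{User privacy:} for $|\cT|\le T$, the distribution of $Q_\cT^{[\theta]}$ does not depend on $\theta$.
\item \emph{Symmetric privacy:} $I(W_{\theta^c};\tilde A^{[\theta]},Q^{[\theta]})=0$ for every $\theta$ and every attack, where $W_{\theta^c}=(W_u)_{u\ne\theta}$.
\end{itemize}
Security of the storage against any $B$ servers follows from these requirements; see Lemma~\ref{lem:basic}. We allow any $B\ge0$ and $T\ge1$ such that
\begin{align}
m=N-3B-T+1\ge2 .
\end{align}

\begin{remark}
The main model of \cite{nau} is $T=B$, with $m=N-4B+1$. The variant in \cite{nau} where the Byzantine servers communicate only before the retrieval has $T=1$ and $m=N-3B$. The results apply to it as well, since the attacks in the converse never share queries. Ordinary SPIR is $B=0$, $T=1$, with $m=N$.
\end{remark}

The normalized storage, download and randomness are
\begin{align}
\alpha=\frac1{NL}\sum_{n=1}^N H(S_n),\qquad
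\beta=\frac1{NL}\sum_{n=1}^N H(A_n^{[\theta]}|Q_n^{[\theta]}),\qquad
\rho=\frac1L H(S_{[N]}|W).
\end{align}
By user privacy, $\beta$ does not depend on $\theta$. As in \cite{nau}, the rate is $R=L/\sum_nH(A_n^{[\theta]})$, so that $\frac1\beta\ge NR$.

A scheme is \emph{linear} if each $S_n$ is a linear function of $W$ and an independent uniform vector over $\FF$, and each map $a_n(q_n,\cdot)$ is linear. The distribution of the queries remains arbitrary.

\section{Main Results and Consequences}
Let $\epsilon_2=0$, and let
\begin{align}
\epsilon_K=\frac{\ln(K-1)}{K-2}-\frac1{K-1},\qquad K\ge3 .
\end{align}
Then $0\le\epsilon_K<0.22$ for all $K$, and $\epsilon_K=O(\frac{\log K}{K})$.

\begin{theorem}\label{thm:main}
Every scheme satisfies $\alpha-\beta\ge\frac{K-1}{m-1}$ and
\begin{align}\label{eq:main}
\frac{K-1}{\alpha-\beta}+\frac1\beta\le\frac{m}{1-\epsilon},
\end{align}
where $\epsilon=0$ if the scheme is linear, and $\epsilon=\epsilon_K$ otherwise. In particular, $\epsilon=0$ for all schemes with two messages. For each $j\in[m-1]$, there is a linear scheme that meets \eqref{eq:main} with equality, with
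\begin{align}\label{eq:points}
R=\frac jN,\qquad \beta=\frac1j,\qquad \alpha=\frac{K-1}{m-j}+\frac1j .
\end{align}
\end{theorem}

The last of these rates, $\frac{m-1}{N}$, is the capacity. At this rate, linearity plays no role.

\begin{theorem}\label{thm:cap}
For every $K\ge2$, every scheme of rate $\frac{m-1}{N}$ satisfies
\begin{align}\label{eq:cap}
\frac{H(S_n)}{L}\ge K-1+\frac1{m-1}\quad\text{for all }n,
\qquad\text{and}\qquad
\rho\ge B(K-1)+\frac{B+T}{m-1}.
\end{align}
One linear scheme of this rate attains all of these bounds.
\end{theorem}

For $T=B$ and $L=N-4B$, the optimum is thus $(K-1)L+1$ symbols per server and $(K-1)LB+2B$ random symbols in total. The scheme of \cite{nau} uses $KL+1$ and $KLB+2B$, respectively. Larger savings require a lower rate, and the following corollaries quantify them.

\begin{corollary}\label{cor:rate}
Let $j$ be an integer with $\frac{m}{1+\sqrt{K-1}}\le j\le m-1$. The least storage $\alpha$ of a linear scheme of rate at least $\frac jN$ is $\frac{K-1}{m-j}+\frac1j$. For $K=2$, this is the least storage among all schemes of rate at least $\frac jN$.
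\end{corollary}

\begin{corollary}\label{cor:min}
Let $\alpha_{\min}$ be the infimum of $\alpha$ over all schemes, of any rate. Then
\begin{align}\label{eq:sqrt}
\alpha_{\min}\ge(1-\epsilon_K)\frac{(1+\sqrt{K-1})^2}{m},
\end{align}
and the following hold.
\begin{enumerate}
\item If $K=2$ and $m$ is even, then $\alpha_{\min}=\frac4m$.
\item For fixed $K$, every limit point of $m\alpha_{\min}$ as $m\to\infty$ lies between $K+2\sqrt{K-1}-O(\log K)$ and $K+2\sqrt{K-1}$.
\item For fixed $m$ and $K\to\infty$, $\alpha_{\min}=\frac{K-1}{m-1}+1-O(\frac{\log K}{K})$.
\end{enumerate}
\end{corollary}

\begin{remark}
In \eqref{eq:points}, lowering the rate shrinks the coded messages but enlarges the masks. The term $2\sqrt{K-1}$ comes from balancing these two costs. Corollary~\ref{cor:min} shows that nonlinear schemes must pay it too, up to $O(\log K)$.
\end{remark}

\begin{remark}
We do not know whether $\epsilon_K$ can be removed for nonlinear schemes with $K\ge3$. We also do not claim that \eqref{eq:main} is attained between the points \eqref{eq:points}.
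\end{remark}

\section{Achievable Scheme}\label{sec:scheme}
Fix $j\in[m-1]$, and let $k=m-j$ and $L=jk$. Write the symbols of $W_u$ as $W_{u,\ell,i}$, with $\ell\in[j]$ and $i\in[k]$. Take $|\FF|\ge N+\max(j,k)$, and choose distinct $x_1,\ldots,x_N\in\FF$. From the remaining elements, choose a $j\times k$ array $(f_{\ell,i})$ with no repeated entry in any row or column. Cyclic shifts of $\max(j,k)$ elements give such an array.

Each polynomial below is drawn independently and uniformly, subject to its degree bound and its prescribed values. For $u\in[K-1]$, $\ell\in[j]$ and $i\in[k]$, the owner draws $g_{u,\ell}$ and $z_i$ with
\begin{align}
\deg g_{u,\ell}&<k+B, & g_{u,\ell}(f_{\ell,i'})&=W_{u,\ell,i'}-W_{K,\ell,i'},\quad i'\in[k],\\
\deg z_i&<N-2B, & z_i(f_{\ell',i})&=W_{K,\ell',i},\quad \ell'\in[j].
\end{align}
Server $n$ stores the values of all these polynomials at $x_n$. The user draws $v_{u,\ell,i}$ with
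\begin{align}
\deg v_{u,\ell,i}<j+T,\qquad v_{u,\ell,i}(f_{\ell',i})=\mathbf 1\{u=\theta,\ \ell'=\ell\},\quad \ell'\in[j],
\end{align}
and sends their values at $x_n$ to server $n$. The server returns $p_1(x_n),\ldots,p_k(x_n)$, where
\begin{align}\label{eq:answer}
p_i=z_i+\sum_{u=1}^{K-1}\sum_{\ell=1}^{j}v_{u,\ell,i}\,g_{u,\ell}.
\end{align}
Each product has degree at most $(j+T-1)+(k+B-1)=N-2B-1$. Hence, the values of $p_i$ form a Reed--Solomon codeword in a code of distance $2B+1$, and the user recovers $p_i$ despite $B$ wrong answers. The prescribed values give
\begin{align}\label{eq:decode}
p_i(f_{\ell,i})=W_{\theta,\ell,i}
\end{align}
for all $\ell$ and $i$, including when $\theta=K$.

Each server stores $(K-1)j+k$ symbols and returns $k$ symbols. These counts equal the entropies in the definitions of $\alpha$, $\beta$ and $R$. Indeed, the $g_{u,\ell}$ are independent uniform polynomials, and the $z_i(x_n)$ are independent and uniform given the messages and the $g_{u,\ell}$. This gives \eqref{eq:points}.

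The owner uses $(K-1)jB+k(N-2B-j)$ random symbols. For $j=m-1$, this number is $(K-1)LB+B+T$, so the scheme attains \eqref{eq:cap}. Privacy is proved in Section~\ref{sec:privacy}.

\section{Illustrative Example}
Let $N=7$, $B=T=1$ and $K=2$, so that $m=4$. Take $j=k=2$, $\FF=\FF_{11}$, $x_n=n+1$, $f_{1,1}=f_{2,2}=0$ and $f_{1,2}=f_{2,1}=1$. With $D=W_1-W_2$ and independent uniform $Z_1,\ldots,Z_8$, the stored polynomials are
\begin{align}
g_{1,1}&=D_{1,1}(1-x)+D_{1,2}\,x+Z_1x(1-x),\\
g_{1,2}&=D_{2,2}(1-x)+D_{2,1}\,x+Z_2x(1-x),\\
z_1&=W_{2,1,1}(1-x)+W_{2,2,1}\,x+(Z_3+Z_4x+Z_5x^2)x(1-x),\\
z_2&=W_{2,2,2}(1-x)+W_{2,1,2}\,x+(Z_6+Z_7x+Z_8x^2)x(1-x).
\end{align}
Let $c=\mathbf 1\{\theta=1\}$. With uniform $R_1,R_2$ chosen by the user, the first answer polynomial is
\begin{align}
p_1=z_1+\big(c(1-x)+R_1x(1-x)\big)g_{1,1}+\big(cx+R_2x(1-x)\big)g_{1,2}.
\end{align}
It has degree at most $4$, so seven values with one error determine it. The user reads $p_1(0)=W_{\theta,1,1}$ and $p_1(1)=W_{\theta,2,1}$, and obtains the other two symbols from $p_2$.

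Each server stores four symbols, so $\alpha=1$ at rate $\frac27$. By Corollary~\ref{cor:min}, no scheme of any rate stores less. At the capacity $\frac37$, the least storage is $\alpha=\frac43$, whereas the scheme of \cite{nau} has $\alpha=\frac73$.

\section{Converse Proof}
In this section, every entropy or mutual information that involves answers is \emph{implicitly conditioned on the queries}. It is therefore an average over $q$ of the same quantity for $A(q)$. If it involves the answers of at most $T$ servers, user privacy allows us to change their common superscript $[\theta]$, or to omit it.

\subsection{Removing the Byzantine and Colluding Servers}
The first part of the next lemma is the standard distance argument, used in \cite{bu,ws1}.

\begin{lemma}\label{lem:basic}
Let $q$ be a query for $\theta$, and let $|\cX|=B$ and $|\cT|\le T$. Then:
\begin{enumerate}
\item[(i)] any $N-2B$ entries of $A(q)$ determine $W_\theta$;
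\item[(ii)] $(S_\cX,A(q))$ is independent of $W_{\theta^c}$;
\item[(iii)] $(S_\cX,A_\cT(q))$ is independent of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that two realizations of $(W,S_{[N]})$ give answers to $q$ that agree outside $\cB_1\cup\cB_2$, where $\cB_1,\cB_2$ are disjoint sets of size $B$. In the first realization, let $\cB_1$ send its answers from the second. In the second, let $\cB_2$ send its answers from the first. The user sees the same vector in both cases, so the two values of $W_\theta$ are equal.

(ii) For $B=0$, this is symmetric privacy. Otherwise, fix a value $s$ of $S_\cX$ and consider the following attack. If $S_\cX=s$, each $n\in\cX$ sends $a_n(Q_n,s_n)$. If not, it sends something different from $a_n(Q_n,s_n)$. For any vector $a$, the event $\{Q^{[\theta]}=q,\ S_\cX=s,\ A(q)=a\}$ is then either empty or equal to $\{Q^{[\theta]}=q,\ \tilde A^{[\theta]}=a\}$. Hence, it is independent of $W_{\theta^c}$. The claim follows because $s$ and $a$ are arbitrary and the queries are independent of $(W,S_{[N]})$.

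(iii) Let $E=(S_\cX,A_\cT(q))$. By user privacy, $q_\cT$ extends to a query for $1$ and to a query for $2$. By (i) and (ii), the first extension shows that $(E,W_1)$ is independent of $W_{1^c}$. The second shows that $E$ is independent of $W_1$. Thus, $I(E;W)=I(E;W_1)+I(E;W_{1^c}|W_1)=0$.
\end{proof}

A \emph{core system} consists of $m$ servers with storage $S=(S_1,\ldots,S_m)$, independent uniform messages, and queries independent of both, such that:
\begin{itemize}
\item[(C1)] the distribution of each single query $Q_n^{[\theta]}$ does not depend on $\theta$;
\item[(C2)] for every query $q$ for $\theta$, the vector $A(q)$ determines $W_\theta$;
\item[(C3)] for every query $q$ for $\theta$, the vector $A(q)$ is independent of $W_{\theta^c}$.
\end{itemize}
By (C2), $S$ determines $W$. A core system is linear if $W$ and $S$ are linear functions of a uniform vector and the maps $a_n(q_n,\cdot)$ are linear.

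\begin{lemma}\label{lem:core}
In a core system, let $d=\sum_nH(A_n)$ and $r=\frac1{K-1}\sum_nH(S_n|A_n)$. Then $r\ge\frac{mL}{m-1}$, and
\begin{align}\label{eq:core}
\lambda^2r+(1-\lambda)^2d\ge(1-\epsilon)L\qquad\text{for all }\lambda\in[0,1],
\end{align}
where $\epsilon=0$ if the system is linear, and $\epsilon=\epsilon_K$ otherwise.
\end{lemma}

We first deduce the bounds of Theorem~\ref{thm:main} from this lemma. Choose disjoint sets $\cX,\cT',\cM$ of sizes $B$, $T-1$ and $m$. Together, they contain $N-2B$ servers. Condition the queries on a value $q_{\cT'}$, and condition $(W,S_{[N]})$ on a value of $E=(S_\cX,A_{\cT'}(q_{\cT'}))$.

The servers in $\cM$ now form a core system. The messages remain independent and uniform by Lemma~\ref{lem:basic}(iii). Property (C1) follows from user privacy for $\cT'\cup\{n\}$. Property (C2) follows from Lemma~\ref{lem:basic}(i), because the answers of $\cX\cup\cT'$ to any fixed query vector extending $q_{\cT'}$ are now constants. Property (C3) follows from Lemma~\ref{lem:basic}(ii). If the scheme is linear, its underlying random vector is now uniform on a coset of a subspace. Subtracting a point of this coset changes no entropy and gives a linear core system.

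Average over the conditioning values and over all choices of the three sets. Conditioning does not increase entropy, and $H(S_n|A_n)=H(S_n)-H(A_n)$. Therefore, the averages of $d$ and $r$ are at most $mL\beta$ and $mL\sigma$, where $\sigma=\frac{\alpha-\beta}{K-1}$. Lemma~\ref{lem:core} gives $\sigma\ge\frac1{m-1}$ and
\begin{align}
\lambda^2\sigma+(1-\lambda)^2\beta\ge\frac{1-\epsilon}{m}.
\end{align}
The choice $\lambda=\frac{\beta}{\sigma+\beta}$ yields $\frac1\sigma+\frac1\beta\le\frac m{1-\epsilon}$, which is \eqref{eq:main}.

It remains to prove Lemma~\ref{lem:core}. For its first claim, fix $n$. By (C1), every possible $q_n$ extends to a query for every index. Thus, $A_n(q_n)$ and the storage of the other $m-1$ servers determine all the messages. Using (C2) and (C3),
\begin{align}
(K-1)L=H(W|A^{[1]})\le H(S_{[m]\setminus\{n\}}|A^{[1]})\le\sum_{n'\ne n}H(S_{n'}|A_{n'}).
\end{align}
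Summing over $n$ gives $r\ge\frac{mL}{m-1}$. The next three subsections prove \eqref{eq:core}.

\subsection{Two Preliminary Inequalities}
By \emph{side information}, we mean a finite random variable $F$ such that $(S,F)$ is independent of the queries. For every side information $F$ and every $\theta$,
\begin{align}
H(S|A^{[\theta]})-H(S|A^{[\theta]},F)
&\ge I(W_{\theta^c};F|A^{[\theta]})
= I(W_{\theta^c};F,A^{[\theta]})\nonumber\\
&\ge (K-1)L-\sum_{u\ne\theta}H(W_u|F). \label{eq:leak}
\end{align}
The first step holds because $S$ determines $W$, and the equality is (C3).

Next, fix an integer $M\ge1$. For $0\le i\le M$, let
\begin{align}
\kappa_i=1-\frac iM,\qquad t_i=\frac{\kappa_i}{\kappa_i+(K-1)(1-\kappa_i)}.
\end{align}
The thresholds $t_i$ decrease from $t_0=1$ to $t_M=0$. For a sequence $(w_i)$, write $\Delta w_i=w_{i-1}-w_i$.

\begin{lemma}\label{lem:num}
Let $d_i,r_i,y_i,e_i$, $0\le i\le M$, be nonnegative, with $(d_i)$ nonincreasing and $d_M=y_M=0$. Suppose that
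\begin{align}
\Delta y_i&\ge t_i\big(\Delta y_i+(K-1)\Delta e_i\big), &&1\le i\le M,\label{eq:a}\\
\Delta d_i&\le t_{i-1}\big(\Delta d_i+(K-1)\Delta r_i\big), &&1\le i\le M,\label{eq:b}\\
d_i-y_i+e_0-e_i&\ge(1-\delta_i)L, &&0\le i<M.\label{eq:c}
\end{align}
Then, for every $\lambda\in[0,1]$,
\begin{align}\label{eq:num}
\lambda^2r_0+(1-\lambda)^2d_0+\frac{d_0}{M}\ge\Big(1-\frac1M\sum_{i=0}^{M-1}\delta_i\Big)L .
\end{align}
\end{lemma}

\begin{proof}
After clearing denominators, \eqref{eq:a} and \eqref{eq:b} become
\begin{align}\label{eq:cleared}
\kappa_i\Delta e_i\le(1-\kappa_i)\Delta y_i,\qquad
(1-\kappa_{i-1})\Delta d_i\le\kappa_{i-1}\Delta r_i .
\end{align}
Summation by parts shows that the average of the left side of \eqref{eq:c} over $0\le i<M$ is
\begin{align}
\sum_{i=1}^M\big[(1-\kappa_i)\Delta d_i-(1-\kappa_i)\Delta y_i+\kappa_i\Delta e_i\big]
\le\sum_{i=1}^M(1-\kappa_i)\Delta d_i
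=\frac{d_0}M+\sum_{i=1}^M(1-\kappa_{i-1})\Delta d_i .
\end{align}
With $\kappa=\kappa_{i-1}>0$, the second inequality in \eqref{eq:cleared} gives
\begin{align}
\lambda^2\Delta r_i+(1-\lambda)^2\Delta d_i-(1-\kappa)\Delta d_i
\ge\frac{(\lambda-\kappa)^2}{\kappa}\,\Delta d_i\ge0 .
\end{align}
Summing over $i$, and using $\sum_i\Delta r_i\le r_0$ and $\sum_i\Delta d_i=d_0$, proves \eqref{eq:num}.
\end{proof}

\subsection{Arbitrary Core Systems}
For side information $F$ and an index $\theta$, define
\begin{align}
J_i(F,\theta)=t_iH(S|F)-H(A^{[\theta]}|F).
\end{align}
A \emph{refinement} of $F$ is side information of the form $(F,G)$. By (C2),
\begin{align}\label{eq:pin}
J_i\big((F,W_\theta),\theta\big)=J_i(F,\theta)+(1-t_i)H(W_\theta|F).
\end{align}
We construct pairs $(F_i,\theta_i)$ as follows.
\begin{itemize}
\item Let $\theta_0$ maximize $H(S|A^{[\theta]})$, and let $F_0=W_{\theta_0}$. Since $J_0(F,\theta)=H(S|A^{[\theta]},F)$, this pair maximizes $J_0$ over all pairs.
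\item For $0<i<M$, let $(F_i,\theta_i)$ maximize $J_i$ over all refinements of $F_{i-1}$ and all indices. By \eqref{eq:pin}, we may and do include $W_{\theta_i}$ in $F_i$.
\item Let $F_M=(F_{M-1},S)$ and $\theta_M=1$. This pair maximizes $J_M$.
\end{itemize}
The maxima exist. For a fixed index and a fixed value of $F_{i-1}$, a refinement writes the conditional distribution of $S$ as a finite mixture. The best value is the upper concave envelope of a continuous function on a simplex, which is attained by a finite mixture by Carath\'eodory's theorem.

A refinement of $F_i$ also refines $F_{i-1}$. Hence, for every $i$,
\begin{align}\label{eq:opt}
J_i(F',\theta')\le J_i(F_i,\theta_i)\quad\text{for all refinements $F'$ of $F_i$ and all $\theta'$.}
\end{align}
Define
\begin{align}
d_i&=\sum_nH(A_n|F_i), & r_i&=\frac1{K-1}\sum_nH(S_n|A_n,F_i),\\
y_i&=H(A^{[\theta_i]}|F_i), & e_i&=\frac1{K-1}H(S|A^{[\theta_i]},F_i).
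\end{align}
Then $(d_i)$ is nonincreasing, $d_M=y_M=0$, $d_0\le d$ and $r_0\le r$. Moreover,
\begin{align}\label{eq:split}
H(S|F_i)=y_i+(K-1)e_i,\qquad \sum_nH(S_n|F_i)=d_i+(K-1)r_i .
\end{align}

\emph{Proof of \eqref{eq:a}.} The pair $(F_{i-1},\theta_{i-1})$ is a candidate at stage $i$, so $J_i(F_{i-1},\theta_{i-1})\le J_i(F_i,\theta_i)$. By \eqref{eq:split}, this is \eqref{eq:a}.

\emph{Proof of \eqref{eq:b}.} Write $F=F_{i-1}$, $\theta=\theta_{i-1}$ and $t=t_{i-1}$, and fix $n$. Draw $G$ from the conditional distribution of $F_i$ given $(S_n,F)$, independently of everything else given $(S_n,F)$. Then $(S_n,F,G)$ has the same distribution as $(S_n,F,F_i)$, and $I(S;G|F)=I(S_n;G|F)$. Applying \eqref{eq:opt} at stage $i-1$ to $((F,G),\theta)$ gives $I(A^{[\theta]};G|F)\le tI(S;G|F)$. Therefore,
\begin{align}
I(A_n;F_i|F)=I(A_n;G|F)\le I(A^{[\theta]};G|F)\le t\,I(S_n;G|F)=t\,I(S_n;F_i|F).
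\end{align}
Summing over $n$ and using \eqref{eq:split} gives \eqref{eq:b}.

\emph{Proof of \eqref{eq:c}.} Let $h_u=H(W_u|F_i)$, so that $h_{\theta_i}=0$. By (C1), $H(A^{[u]}|F_i)\le d_i$ for every $u$. Apply \eqref{eq:opt} to $((F_i,W_u),u)$ and use \eqref{eq:pin}. This gives $(1-t_i)h_u\le H(A^{[u]}|F_i)-y_i$, and hence
\begin{align}\label{eq:h}
h_u\le d_i-y_i+t_iL .
\end{align}
Now choose any $\theta\ne\theta_i$. By the choice of $\theta_0$, we have $H(S|A^{[\theta]})\le(K-1)e_0$. By \eqref{eq:split},
\begin{align}
H(S|A^{[\theta]},F_i)=H(S|F_i)-H(A^{[\theta]}|F_i)\ge(K-1)e_i+y_i-d_i .
\end{align}
Substitute these two bounds into \eqref{eq:leak}. In the sum on its right side, the term $u=\theta_i$ vanishes, and the other $K-2$ terms obey \eqref{eq:h}. We obtain
\begin{align}
(K-1)(e_0-e_i)+d_i-y_i\ge(K-1)L-(K-2)(d_i-y_i+t_iL).
\end{align}
This is \eqref{eq:c} with $\delta_i=\frac{K-2}{K-1}t_i$.

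Finally, as $M\to\infty$,
\begin{align}
\frac1M\sum_{i=0}^{M-1}\delta_i\longrightarrow\frac{K-2}{K-1}\int_0^1\frac{\kappa\,\mathrm{d}\kappa}{(K-1)-(K-2)\kappa}=\epsilon_K .
\end{align}
Thus, Lemma~\ref{lem:num} proves \eqref{eq:core} with $\epsilon=\epsilon_K$.

\subsection{Linear Core Systems}
For linear systems, each server can be treated separately, and one sequence of stages serves all indices. This removes the loss in \eqref{eq:h}.

Identify each variable with the space of linear forms that it determines. Entropy is then dimension, a tuple of variables is a sum of spaces, and $H(U|Y)=\dim U-\dim(U\cap Y)$. The answer $A_n$ is a random subspace of $S_n$, whose distribution does not depend on $\theta$ by (C1).

Let $F_{n,0}=\{0\}$ and $F_{n,M}=S_n$. For $0<i<M$, let $F_{n,i}$ maximize
\begin{align}\label{eq:linobj}
\EE\dim(A_n\cap U)-t_i\dim U
\end{align}
over the subspaces $U$ with $F_{n,i-1}\subseteq U\subseteq S_n$. Since $t_0=1$ and $t_M=0$, the spaces $F_{n,0}$ and $F_{n,M}$ maximize \eqref{eq:linobj} at their own stages over all $U\subseteq S_n$. Put $F_i=\sum_nF_{n,i}$, and define
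\begin{align}
d_i&=\sum_nH(A_n|F_{n,i}), & r_i&=\frac1{K-1}\sum_nH(S_n|A_n,F_{n,i}),\\
y_i&=\frac1K\sum_\theta H(A^{[\theta]}|F_i,W_\theta), & e_i&=\frac1{K(K-1)}\sum_\theta H(S|A^{[\theta]},F_i).
\end{align}
Then $(d_i)$ is nonincreasing, $d_M=y_M=0$, $d_0=d$ and $r_0=r$.

\emph{Proof of \eqref{eq:a}.} Fix $\theta$, and let $Y_n=W_\theta+F_{i-1}+\sum_{n'<n}F_{n',i}$. The space $F_{n,i}\cap Y_n$ contains $F_{n,i-1}$, so it is a candidate at stage $i$. Hence,
\begin{align}
t_iH(F_{n,i}|Y_n)
&\le\EE\big[\dim(A_n\cap F_{n,i})-\dim(A_n\cap F_{n,i}\cap Y_n)\big]\nonumber\\
&=H(A_n\cap F_{n,i}|Y_n)\le I(A^{[\theta]};F_{n,i}|Y_n).
\end{align}
The last step holds because, given the queries, $A_n\cap F_{n,i}$ is a function of $A^{[\theta]}$ and also of $F_{n,i}$. Summing over $n$ with the chain rule gives
\begin{align}\label{eq:linchain}
t_iH(F_i|F_{i-1},W_\theta)\le I(A^{[\theta]};F_i|F_{i-1},W_\theta).
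\end{align}
By (C2), $\frac1K\sum_\theta H(S|F_i,W_\theta)=y_i+(K-1)e_i$. Thus, the average of \eqref{eq:linchain} over $\theta$ is \eqref{eq:a}.

\emph{Proof of \eqref{eq:b}.} The space $F_{n,i}$ is a candidate at stage $i-1$, so
\begin{align}
\EE\dim(A_n\cap F_{n,i})-\EE\dim(A_n\cap F_{n,i-1})\le t_{i-1}(\dim F_{n,i}-\dim F_{n,i-1}).
\end{align}
The sum of these inequalities over $n$ is \eqref{eq:b}.

\emph{Proof of \eqref{eq:c}.} Let $h=\frac1K\sum_\theta H(W_\theta|F_i)$. By (C1) and (C2),
\begin{align}
d_i\ge\frac1K\sum_\theta H(A^{[\theta]}|F_i)=h+y_i .
\end{align}
The average of \eqref{eq:leak} over $\theta$ gives $e_0-e_i\ge L-h$. Adding the two inequalities proves \eqref{eq:c} with $\delta_i=0$.

Lemma~\ref{lem:num}, with $M\to\infty$, now gives \eqref{eq:core} with $\epsilon=0$. This completes the proof of Lemma~\ref{lem:core}, and of the bounds in Theorem~\ref{thm:main}.

\subsection{Storage and Randomness at Capacity}
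We return to the $N$ servers and prove the bounds in Theorem~\ref{thm:cap}. Let $\cX,\cT,\cJ$ be disjoint sets of sizes $B$, $T$ and $m-1$. By Lemma~\ref{lem:basic}(i) and (iii),
\begin{align}\label{eq:tight}
L=H(A_\cJ^{[1]}|S_\cX,A_\cT^{[1]})-H(A_\cJ^{[1]}|S_\cX,A_\cT^{[1]},W_1)\le\sum_{n\in\cJ}H(A_n).
\end{align}
The right side averages to $(m-1)\beta L$ over $\cJ$. This is the usual argument \cite{sj,ws1} for the bound $R\le\frac{m-1}{N}$. When $R=\frac{m-1}N$, equality must hold in \eqref{eq:tight} for every choice of the sets. Since $1\le m-1<N$, each $H(A_n)$ then equals $b=\frac L{m-1}$. Equality also gives, for every $n\notin\cX\cup\cT$,
\begin{align}\label{eq:rigid}
H(A_n^{[1]}|S_\cX,A_\cT^{[1]})=b,\qquad H(A_n^{[1]}|S_\cX,A_\cT^{[1]},W_1)=0 .
\end{align}

Fix $\cX$ and a server $n\notin\cX$. Take $\cT=\cT'\cup\{n\}$ disjoint from $\cX$, with $|\cT'|=T-1$. For $n'\notin\cX\cup\cT$, the second equation in \eqref{eq:rigid} gives
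\begin{align}
H(A_{n'}^{[\theta]}|S_\cX,S_n,A_{\cT'}^{[\theta]},W_1)=0
\end{align}
for $\theta=1$. Only $T$ answers appear here, so the same holds for every $\theta$. By Lemma~\ref{lem:basic}(i), $H(W_\theta|S_\cX,S_n,A_{\cT'},W_1)=0$ for every $\theta$. Therefore,
\begin{align}
H(S_n|S_\cX)&\ge H(S_n|S_\cX,A_{\cT'},W_1)\ge H(A_n,W|S_\cX,A_{\cT'},W_1)\nonumber\\
&=H(A_n|S_\cX,A_{\cT'})+(K-1)L\ge b+(K-1)L. \label{eq:stor}
\end{align}
The equality uses Lemma~\ref{lem:basic}(iii). The last step uses the first equation in \eqref{eq:rigid}, with $\cT'\cup\{n'\}$ in place of $\cT$. This proves the storage bound.

By the chain rule, \eqref{eq:stor} gives $H(S_\cX)\ge B(b+(K-1)L)$, and \eqref{eq:rigid} gives $H(A_\cT|S_\cX)\ge Tb$. Using Lemma~\ref{lem:basic}(iii) again,
\begin{align}
\rho L\ge H(S_\cX,A_\cT|W)=H(S_\cX)+H(A_\cT|S_\cX)\ge B(K-1)L+(B+T)b .
\end{align}
This proves the randomness bound.

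\begin{remark}
The mask of \cite{nau} is optimal for the storage code used there. Let $T=B$, and suppose that $W$ and the coded symbols of any $B$ servers determine all coded symbols, as in \cite{nau}. Write $\hat Z_n$ for the mask of server $n$. At capacity, $H(\hat Z_\cT|\hat Z_\cX)\ge H(A_\cT|S_\cX,W)\ge Bb$. Exchanging $\cX$ and $\cT$ gives $H(\hat Z_\cX)\ge Bb$. Hence, the masks have joint entropy at least $2Bb$, which is $2B$ symbols when $L=N-4B$.
\end{remark}

\subsection{Proofs of the Corollaries}
Let $\phi(x)=\frac{K-1}{m-x}+\frac1x$ for $0<x<m$. This function is convex, and its minimum is $\frac{(1+\sqrt{K-1})^2}{m}$, attained at $x^*=\frac{m}{1+\sqrt{K-1}}$. The bound \eqref{eq:main} implies $\frac{1-\epsilon}{\beta}<m$, and rearranges to
\begin{align}\label{eq:phi}
\alpha\ge(1-\epsilon)\,\phi\Big(\frac{1-\epsilon}{\beta}\Big).
\end{align}
If $\epsilon=0$ and $R\ge\frac jN$ with $j\ge x^*$, then $\frac1\beta\ge j$, so $\alpha\ge\phi(j)$. Together with \eqref{eq:points}, this proves Corollary~\ref{cor:rate}.

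Minimizing $\phi$ in \eqref{eq:phi} gives \eqref{eq:sqrt}. For the first two parts of Corollary~\ref{cor:min}, use \eqref{eq:points} with $j=\lceil x^*\rceil$, and note that $\epsilon_K(1+\sqrt{K-1})^2=O(\log K)$.

For the third part, $j=1$ gives $\alpha_{\min}\le\frac{K-1}{m-1}+1$. By \eqref{eq:main}, any scheme with $\alpha\le\frac{K-1}{m-1}+1$ satisfies, for fixed $m$,
\begin{align}
\frac1\beta\le\frac m{1-\epsilon_K}-\frac{K-1}{\alpha}\le1+O\Big(\frac{\log K}{K}\Big).
\end{align}
Combining this with $\alpha\ge\frac{K-1}{m-1}+\beta$ completes the proof.

\section{Privacy and Security Proofs}\label{sec:privacy}
\begin{lemma}
The scheme of Section~\ref{sec:scheme} satisfies user privacy and symmetric privacy, and the storage of any $B$ servers is independent of $W$.
\end{lemma}

\begin{proof}
A uniform polynomial of degree less than $s+s'$ with $s$ prescribed values takes independent uniform values at any $s'$ other points. Applied to the $v_{u,\ell,i}$, this shows that the queries of any $T$ servers are uniform for every $\theta$. Applied to the $g_{u,\ell}$ and the $z_i$, for which $N-2B-j\ge B$, it shows that the storage of any $B$ servers is uniform for every value of $W$.

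For symmetric privacy, fix $\theta$, a set $\cB$ with $|\cB|\le B$, and all the query polynomials. Let $V$ consist of the values $g_{u,\ell}(x_n)$ for all $u$, $\ell$ and $n\in\cB$. Given $W$, the vector $V$ is uniform. Given $W$ and all the $g_{u,\ell}$, equation \eqref{eq:answer} translates each $z_i$ by a fixed polynomial of degree less than $N-2B$. Thus, $p_1,\ldots,p_k$ are independent and uniform among the polynomials of degree less than $N-2B$ that satisfy \eqref{eq:decode}. It follows that the distribution of $(V,p_1,\ldots,p_k)$ given $W$ depends only on $W_\theta$.

By \eqref{eq:answer}, this tuple determines $z_i(x_n)$ for all $i$ and all $n\in\cB$. It therefore determines $S_\cB$, as well as all honest answers. Under any attack, $\tilde A^{[\theta]}$ is a function of these variables, the queries and independent randomness. Since $W_\theta$ and the query polynomials are jointly independent of $W_{\theta^c}$, we conclude that $I(W_{\theta^c};\tilde A^{[\theta]},Q^{[\theta]})=0$.
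\end{proof}

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem{gikm} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{Journal of Computer and System Sciences}, 60(3), 2000.
\bibitem{sj} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(1), 2019.
\bibitem{bu} K.~Banawan and S.~Ulukus. The capacity of private information retrieval from Byzantine and colluding databases. \emph{IEEE Trans. Inf. Theory}, 65(2), 2019.
\bibitem{ws1} Q.~Wang and M.~Skoglund. Secure symmetric private information retrieval from colluding databases with adversaries. In \emph{Allerton Conference}, 2017. arXiv:1707.02152.
\bibitem{nau} M.~Nomeir, A.~Aytekin, and S.~Ulukus. The asymptotic capacity of Byzantine symmetric private information retrieval and its consequences. arXiv:2501.17124, 2025.
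\bibitem{jj} Z.~Jia and S.~A. Jafar. $X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers. \emph{IEEE Trans. Inf. Theory}, 66(12), 2020.
\bibitem{taj} R.~Tajeddine, O.~W. Gnilke, D.~Karpuk, R.~Freij-Hollanti, and C.~Hollanti. Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers. \emph{IEEE Trans. Inf. Theory}, 65(6), 2019.
\bibitem{ws2} Q.~Wang and M.~Skoglund. Symmetric private information retrieval from MDS coded distributed storage with non-colluding and colluding servers. \emph{IEEE Trans. Inf. Theory}, 65(8), 2019.
\bibitem{holz} L.~Holzbaur, R.~Freij-Hollanti, J.~Li, and C.~Hollanti. Towards the capacity of private information retrieval from coded and colluding servers. arXiv:1903.12552.
\bibitem{sz} R.~Sun and Y.~Zhang. The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers. arXiv:2610.37412, 2026.
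\bibitem{tsc} C.~Tian, H.~Sun, and J.~Chen. A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems. In \emph{IEEE ISIT}, 2018.
\bibitem{tian} C.~Tian. On the storage cost of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 66(12), 2020.
\bibitem{gzt} T.~Guo, R.~Zhou, and C.~Tian. New results on the storage-retrieval tradeoff in private information retrieval systems. arXiv:2008.00960, 2020.
\bibitem{np} M.~Naor and B.~Pinkas. Distributed oblivious transfer. In \emph{ASIACRYPT}, 2000.
\bibitem{bdds} C.~Blundo, P.~D'Arco, A.~De Santis, and D.~R. Stinson. On unconditionally secure distributed oblivious transfer. \emph{Journal of Cryptology}, 20(3), 2007.
\bibitem{ww} H.~S. Witsenhausen and A.~D. Wyner. A conditional entropy bound for a pair of discrete random variables. \emph{IEEE Trans. Inf. Theory}, 21(5), 1975.
\bibitem{zy} Z.~Zhang and R.~W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inf. Theory}, 44(4), 1998.
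\bibitem{fuj} S.~Fujishige. Theory of principal partitions revisited. In \emph{Research Trends in Combinatorial Optimization}. Springer, 2009.
\bibitem{hn} G.~Harder and M.~S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. \emph{Mathematische Annalen}, 212, 1975.
\end{thebibliography}

\end{document}
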